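# The submodular secretary problem with a cap on hiring probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the submodular secretary problem when no candidate may be hired with probability more than $p$. The objective is non-negative and submodular, but need not be monotone. For every sufficiently large cardinality bound, we show that the optimal competitive ratio lies between $p-p^2/2-O(p^4)$ and $p-p^2/2$. Without a cardinality bound, the greedy algorithm stopped early is $(p+\sqrt{1-p^2}-1)$-competitive. In particular, the plain deterministic greedy algorithm is $(\sqrt2-1)$-competitive for unconstrained submodular maximization in random order. The best previous ratio for that problem was $1/e+3.5\cdot10^{-6}$.

## 1 Introduction

In a secretary problem, $n$ candidates are interviewed in uniformly random order, and each must be hired or dismissed on the spot. With one vacancy, the best candidate can be hired with probability at least $1/e$ [7]. In the *submodular secretary problem* [2, 12], up to $k$ candidates may be hired, and the hired set $S$ is worth $f(S)$ for a non-negative submodular function $f$. An algorithm is *$\alpha$-competitive* if, on every instance,
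$$\mathbb E[f(S)]\ge\alpha\max_{|O|\le k}f(O).$$
The case $k=n$ is called *unconstrained*. It is not trivial, because a hire can lower the value of a non-monotone function.

Fujii [11] handles non-monotone objectives by modifying the classical rule so that no candidate is hired with probability above $1/e$. The randomness of the arrival order then limits the harm that any one candidate can do. In that work the bound on hiring probabilities is a step in a proof. We make it a requirement.

Call an algorithm *$p$-capped* if, on every instance, it hires each candidate with probability at most $p$. The probability is over the order and the algorithm's coins. We ask for the best competitive ratio of a $p$-capped algorithm.

An instance with a single valuable candidate shows that the ratio is at most $p$. If $f$ is monotone and $k=n$, hiring each candidate with probability $p$ attains this bound. The question is therefore how much non-monotonicity costs at each level of the cap.

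### 1.1 Related work

The first constant ratios for the submodular secretary problem are due to Bateni et al. [2] and Gupta et al. [12]. Fujii's algorithm [11] is $1/e$-capped and $0.107$-competitive.

The closest work is by Abdi et al. [1]. For non-monotone objectives they obtain $0.32337$ for every $k$ and $1/e+3.5\cdot10^{-6}$ for large $k$. The latter is the best ratio we know of even for the unconstrained problem, where they prove an upper bound of $0.497053$. One of their subroutines is a greedy rule restricted to a pool of candidates. It obtains about $0.40$ when every feasible set disjoint from the optimum has negligible value.

Their pricing algorithm hires each candidate by time $t$ with probability at most $1-e^{-t}$, and collects about $te^{-t}$ times the optimum. In terms of a cap, this corresponds to the curve
$$-(1-p)\ln(1-p)=p-p^2/2-p^3/6-\cdots.$$
They also prove an upper bound of $1/e-1/(2e^2)$ for partition matroids, using levels of candidates joined by directed edges. Our hard instance adapts that layered construction.

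In adversarial order, the optimal unconstrained ratio is $1/4$ [4]. Offline, Feige et al. [8] give a non-adaptive $1/3$-approximation that uses marginal gains with respect to a random set. Our analysis also uses such gains, along a whole random chain of sets.

### 1.2 Our result

Write
$$s(p)=1-\sqrt{1-p^2},\qquad c(p)=p-s(p)=p-\frac{p^2}{2}-\frac{s(p)^2}{2}.$$
For the unconstrained problem, the greedy algorithm stopped early is $p$-capped and $c(p)$-competitive (Theorem 2). No $p$-capped algorithm beats $p-p^2/2$, even with unlimited computation (Theorem 6). The two bounds differ by $p^4/8+O(p^6)$.

| Cap $p$ | Greedy guarantee | Upper bound |
|---|---|---|
| $1/4$ | $0.2182$ | $0.2188$ |
| $1/e$ | $0.2977$ | $0.3003$ |
| $1/2$ | $0.3660$ | $0.3750$ |
| $1/\sqrt2$ | $\sqrt2-1\approx0.4142$ | $0.4572$ |

The last row improves the best known ratio for the unconstrained problem without any cap. The same proof gives an offline $(\sqrt2-1)$-approximation with $n+1$ non-adaptive queries, which improves the $1/3$ of [8].

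Under a cardinality constraint with large $k$ and arbitrary $n$, we obtain $p-p^2/2-O(p^4)$ (Theorem 5), and the upper bound still applies. This determines the optimal ratio through third order in $p$. The hidden constant is large, so Theorem 5 concerns small caps only. We do not close the fourth-order gap, and we do not claim that $\sqrt2-1$ is optimal.

## 2 Preliminaries

Let $V$ be the set of $n$ candidates. We write $f(v\mid A)=f(A\cup\{v\})-f(A)$ and $x^+=\max\{x,0\}$. Submodularity means that $f(v\mid A)\ge f(v\mid B)$ whenever $A\subseteq B$ and $v\notin B$. An algorithm knows $n$ and $k$, and may evaluate $f$ on sets of candidates who have arrived.

Following [14], we call $f$ *$\mu$-monotone* if $f(B)\ge\mu f(A)$ for all $A\subseteq B$. Every non-negative function is $0$-monotone.

We use the continuous-time model of [10], in which the candidates have independent uniform arrival times $t_v\in[0,1]$. An algorithm simulates this model by assigning $n$ sorted uniform numbers to the successive arrivals. Let $W_t=\{v:t_v\le t\}$. An algorithm that hires only during a fixed set of times of measure $p$ is $p$-capped.

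## 3 The stopped greedy algorithm

This section analyzes the following algorithm, which is also a subroutine in Section 4.

> **Algorithm 1** (greedy, stopped at time $p$)
> 1. Set $S\leftarrow\emptyset$.
> 2. When $v$ arrives at a time $t_v\le p$, add it to $S$ if $f(v\mid S)>0$.
> 3. Return $S$.

The set $S$ depends on the order in a complicated way. We avoid this dependence by measuring each candidate against all earlier candidates, hired or not. Define
$$d_v=f(v\mid W_{t_v}\setminus\{v\}).$$

**Lemma 1.** *Let $0<p<1$ and $s=s(p)$. For every $O\subseteq V$,*
$$f(\emptyset)+\mathbb E\sum_{v\in W_p}d_v^+\ \ge\ (1-p)f(\emptyset)+(p-s)f(O)+s\,f(V).$$

*Proof.* Let $F(a,b)$ be the expected value of $f$ on a random set $A$ that contains each member of $O$ with probability $a$ and each other candidate with probability $b$, independently. Its partial derivatives are
$$F_a=\sum_{v\in O}\mathbb E f(v\mid A\setminus\{v\}),\qquad F_b=\sum_{v\notin O}\mathbb E f(v\mid A\setminus\{v\}).$$
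By submodularity, $F$ is concave in each variable separately, as is standard [5]. Below, $F_a$ and $F_b$ are evaluated at $(t,t)$. Let $w(t)=F(t,t)$, so that $w'=F_a+F_b$.

Note that $0<s<p$ and $2s-s^2=p^2$. We count the gains of all candidates up to time $s$, and only those of $O$ afterwards. Conditioning on each $t_v$ gives
$$f(\emptyset)+\mathbb E\sum_{v\in W_p}d_v^+\ \ge\ f(\emptyset)+\int_0^s(F_a+F_b)\,dt+\int_s^pF_a\,dt\ =\ w(s)+\int_s^pF_a\,dt.\tag{1}$$

We bound $F_a$ in two ways. Concavity gives
$$(1-t)F_a\ \ge\ F(1,t)-w\ \ge\ (1-t)f(O)+tf(V)-w,$$
$$tF_b\ \le\ w-F(t,0)\ \le\ w-tf(O)-(1-t)f(\emptyset).$$
Using $F_a=w'-F_b$ in the second line, we obtain
$$F_a\ \ge\ f(O)+\frac{t}{1-t}f(V)-\frac{w}{1-t},\tag{2}$$
$$F_a\ \ge\ f(O)+\frac{1-t}{t}f(\emptyset)+w'-\frac wt.\tag{3}$$

For $t\in[s,p]$, define
$$\lambda(t)=\frac{p^2-t^2}{2t(1-t)},\qquad\text{so that}\qquad 1-\lambda(t)=\frac{2t-t^2-p^2}{2t(1-t)}.$$
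Then $0\le\lambda\le1$, $\lambda(s)=1$ and $\lambda(p)=0$. Differentiating $t(1-t)\lambda=(p^2-t^2)/2$ shows that
$$\lambda'=-\frac{\lambda}{t}-\frac{1-\lambda}{1-t}.$$
Add $1-\lambda$ times (2) to $\lambda$ times (3). The terms involving $w$ form an exact derivative:
$$F_a\ \ge\ f(O)+\frac{2t-t^2-p^2}{2(1-t)^2}f(V)+\frac{p^2-t^2}{2t^2}f(\emptyset)+(\lambda w)'.\tag{4}$$

The last term integrates over $[s,p]$ to $-w(s)$. Since $1-p^2=(1-s)^2$, the two coefficients integrate to
$$\int_s^p\frac{2t-t^2-p^2}{2(1-t)^2}\,dt=\frac12\left(\frac{1-p^2}{1-p}-\frac{1-p^2}{1-s}-p+s\right)=s,$$
$$\int_s^p\frac{p^2-t^2}{2t^2}\,dt=\frac{(p-s)^2}{2s}=1-p.$$
Substituting (4) into (1) proves the lemma. ∎

**Theorem 2.** *For $0<p<1$, Algorithm 1 is $p$-capped, and for every $O\subseteq V$ its output satisfies*
$$\mathbb E f(S)\ \ge\ (1-p)f(\emptyset)+c(p)f(O)+s(p)f(V).\tag{5}$$
*The deterministic greedy algorithm, run on the whole sequence, is $(\sqrt2-1)$-competitive for the unconstrained problem. On $\mu$-monotone objectives its ratio is at least $\sqrt{1+(1-\mu)^2}-(1-\mu)$.*

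*Proof.* All hires occur by time $p$, so the cap holds. When $v$ arrives, $S$ is a subset of the earlier candidates. Hence $f(S)$ increases by $f(v\mid S)^+\ge d_v^+$, and Lemma 1 gives (5).

Continuing past time $p$ never decreases $f(S)$, so the full run satisfies (5) for all $p$ at once. The full run does not use the simulated times. If $f$ is $\mu$-monotone, then $f(V)\ge\mu f(O)$, and the ratio is at least
$$\sup_{0<p<1}\Big(p+(1-\mu)\sqrt{1-p^2}\Big)-(1-\mu)=\sqrt{1+(1-\mu)^2}-(1-\mu).$$
For $\mu=0$ this is $\sqrt2-1$, attained at $p=1/\sqrt2$. ∎

The same argument applies to the rule that hires $v$ exactly when $d_v>0$. That rule evaluates $f$ only on the $n+1$ prefixes of a random order, which gives the non-adaptive algorithm mentioned in Section 1.2.

*Remark.* The constant $c(p)$ in Lemma 1 is sharp for $p\le1/\sqrt2$. Let $|O|=|V\setminus O|=N$, and let
$$f(A)=a(1-b)+\frac{s}{1-s}\,b(1-a),$$
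where $a$ and $b$ are the fractions of $O$ and $V\setminus O$ that lie in $A$. As $N\to\infty$, the quantity $Nd_v$ at time $t$ converges to $1-t/(1-s)$ on $O$ and to $(s-t)/(1-s)$ elsewhere. The left side of the lemma therefore tends to $p-(p^2-s^2)/(2(1-s))=p-s$. This limits the lemma, though not necessarily the algorithm.

## 4 Algorithm and analysis under a cardinality constraint

When $n$ is much larger than $k$, Algorithm 1 may hire too many candidates. We precede it with a short phase that hires only candidates with large gains. This phase leaves a pool of about $k/p$ promising candidates, on which we run Algorithm 1. Like the algorithms of [2, 11], the first phase divides time into segments and learns a new threshold in each.

Set
$$\Delta=\frac{50p}{k},\qquad J=\lceil100pk\rceil,\qquad\eta=J\Delta.$$
Throughout this section, $p$ is smaller than a suitable absolute constant and $k\ge1/p$. Thus $\eta=O(p^2)$ and $\eta<p$. All constants in $O(\cdot)$ are absolute.

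To break ties, give each candidate an independent random priority; the analysis conditions on the priorities. The *key* of $v$ with respect to $S$ is the pair consisting of $f(v\mid S)$ and the priority of $v$, ordered lexicographically. Keys can only decrease as $S$ grows.

> **Algorithm 2**
> 1. Set $S\leftarrow\emptyset$. Divide $[0,2\eta]$ into $J$ segments of length $2\Delta$.
> 2. For each segment $j=1,\dots,J$:
>    - Reject all candidates in its first half. Let $\theta_j$ be their third largest key, or $-\infty$ if there are fewer than three.
>    - In its second half, hire $v$ if $f(v\mid S)>0$ and the current key of $v$ exceeds $\theta_j$.
> 3. Set $T\leftarrow S$, and let $\theta$ be the $\lceil J/2\rceil$-th largest of $\theta_1,\dots,\theta_J$.
> 4. During $(2\eta,p+\eta]$, hire $v$ if $f(v\mid S)>0$ and the key of $v$ with respect to $T$ exceeds $\theta$.
>
> Stop as soon as $k$ candidates have been hired.

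The times at which hiring is possible have total length $\eta+(p-\eta)=p$, so the algorithm is $p$-capped. We analyze the run without the stopping rule, and restore that rule in the last step of the proof.

Fix an optimal set $O$ with $|O|\le k$. Let $z_j$ and $z$ be the positive parts of the marginal gains recorded in $\theta_j$ and $\theta$, taken to be zero when the threshold is $-\infty$. Let $\Gamma$ be the total gain from candidates outside $O$ hired in Step 2. Define
$$Z=\mathbb E\sum_jz_j,\qquad g=\mathbb E f(T).$$

We use two lemmas. The first is a standard consequence of the Lovász extension, closely related to the sampling lemmas of [3, 8].

**Lemma 3.** *Suppose a random set $A$ contains each member of $O$ with probability at least $1-x$, and each other candidate with probability at most $y$. Then $\mathbb E f(A)\ge(1-x-y)f(O)$.*

*Proof.* For submodular $f$ and any random set $A$, we have [13]
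$$\mathbb E f(A)\ge\int_0^1f(\{v:\Pr(v\in A)\ge r\})\,dr.$$
The integrand is non-negative, and it equals $f(O)$ for $y<r\le1-x$. ∎

The second lemma shows that hires outside $O$ pay for the thresholds, up to a small error.

**Lemma 4.** $Z\le16\,\mathbb E\Gamma+O(p^2)\,g$.

*Proof.* Condition on the run up to the start of segment $j$. Each remaining candidate falls in the segment independently, with a common probability $q\le4\Delta$. Thus $qk\le200p\le1/2$. Let $m_v=f(v\mid S)^+$ at this moment, and let $m$ be the sum of $m_v$ over the remaining members of $O$.

Condition further on the set of candidates in the segment, and list them as $v_1,v_2,\dots$ in decreasing order of their initial keys. For $i\le3$, consider the event that $v_i$ falls in the second half and the others among $v_1,\dots,v_4$ fall in the first half. Nonexistent candidates are ignored. The event has probability at least $1/16$. On it, $v_i$ is the only candidate in the second half whose key exceeds $\theta_j$, so the algorithm gains $m_{v_i}$ from $v_i$.

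We have $z_j\le m_{v_3}$, and $z_j=0$ if $v_3$ does not exist. Hence, if one of $v_1,v_2,v_3$ lies outside $O$, then $z_j$ is at most $16$ times the conditional expected contribution of the segment to $\Gamma$.

Now average over the set of candidates in the segment. By a union bound, the case $v_1,v_2,v_3\in O$ contributes at most $qm(qk)^2$ to $\mathbb E z_j$. The events that exactly one member of $O$ falls in the segment give
$$\mathbb E m_{v_1}\ge q(1-q)^km\ge qm/2.$$
So the expected gain of the segment is at least $qm/32$, and $qm(qk)^2$ is $O(p^2)$ times this gain. Summing over $j$ proves the lemma. ∎

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every $p\in(0,1]$ there is $k_0$ such that, whenever $n\ge k\ge k_0$, some $p$-capped algorithm with $O(n)$ queries is $(p-p^2/2-Cp^4)$-competitive.*

*Proof.* For large $C$ the claim is trivial unless $p$ is small, so we may use Algorithm 2. Normalize $f(O)=1$.

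*The first phase.* Let $X$ be the set of members of $O$ that arrive in second halves of segments. For $o\in X$, let $h_o=f(o\mid S)^+$ at its arrival, and let $\Lambda=\sum_{o\in X\setminus T}h_o$.

If $o\in X$ is rejected in segment $j$, then $h_o\le z_j$. Given the run up to the middle of that segment, the expected number of members of $O$ in its second half is at most $2k\Delta=100p$. Therefore
$$\mathbb E\Lambda\le100pZ.\tag{6}$$

Let $S_t$ be the hired set at time $t$, and let $I$ be the union of the second halves. The run before time $t$ is the same whether $o$ arrives at time $t$ or later. Hence
$$\begin{aligned}
\mathbb E\sum_{o\in X}h_o&=\int_I\frac1{1-t}\,\mathbb E\sum_{o\in O\setminus W_t}f(o\mid S_t)^+\,dt\\
&\ge\int_I\mathbb E\big[f(S_t\cup(O\setminus W_t))-f(S_t)\big]\,dt\ \ge\ \eta(1-3\eta-g).
\end{aligned}$$
The last step uses Lemma 3 with $x=2\eta$ and $y=\eta$, together with $f(S_t)\le f(T)$.

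Since $f(T)=f(\emptyset)+\Gamma+\sum_{o\in X}h_o-\Lambda$, Lemma 4 and (6) give
$$(1+O(p^2))\,g\ \ge\ \eta-3\eta^2+\left(\tfrac1{16}-100p\right)Z.$$
For small $p$, it follows that
$$g\ \ge\ \eta+Z/20-O(p^4).\tag{7}$$

*The second phase.* Let $U=V\setminus W_{2\eta}$. Let the pool $P$ consist of the members of $U$ whose keys with respect to $T$ exceed $\theta$. Given the first phase, Step 4 is Algorithm 1 for the function $A\mapsto f(T\cup A)$ on $P$, with rescaled stopping time
$$\pi=\frac{p-\eta}{1-2\eta}\le p.$$
By (5), the conditional expected final value is at least
$$B=(1-\pi)f(T)+c(\pi)f(T\cup(O\cap P)).$$

By submodularity,
$$f(T\cup(O\cap P))\ \ge\ f(T\cup X\cup(O\cap U))-\Lambda-kz.$$
The first term on the right has expectation at least $1-2\eta$, by Lemma 3 with $x=y=\eta$. Also $z\le(2/J)\sum_jz_j$, so $pk\,\mathbb Ez\le Z/50$. Using $c(\pi)\le p$, (6) and (7), we obtain
$$\mathbb EB\ \ge\ (1-\pi)\eta+(1-2\eta)c(\pi)+\left(\frac{1-\pi}{20}-100p^2-\frac1{50}\right)Z-O(p^4).$$
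The coefficient of $Z$ is non-negative for small $p$, and $c(\pi)=\pi-\pi^2/2-O(p^4)$. Substituting the value of $\pi$ gives
$$\mathbb EB\ \ge\ p-\frac{p^2-\eta^2}{2(1-2\eta)}-O(p^4)\ \ge\ p-\frac{p^2}2-O(p^4).\tag{8}$$

*The size of the pool.* Let $M=\lfloor k/(4p)\rfloor$. Let $\zeta_j$ be the $M$-th largest key among the remaining candidates at the start of segment $j$, or $-\infty$ if fewer than $M$ remain. Define $\zeta_{J+1}$ in the same way at time $2\eta$. This sequence is non-increasing.

If at least $M$ candidates remain, the number of the top $M$ that fall in the first half of segment $j$ is binomial with mean at least $M\Delta\ge12$. By Chebyshev's inequality, $\theta_j\ge\zeta_j$ with conditional probability at least $3/4$. This is trivially true if fewer than $M$ remain.

Hence, with probability $1-O(1/J)$, at least $\lceil J/2\rceil$ indices satisfy $\theta_j\ge\zeta_j$. In that case $\theta\ge\zeta_{J+1}$, and so $|P|\le M$.

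*The cardinality constraint.* Let $\tilde S$ be the final set if $|P|\le M$, and let $\tilde S=T$ otherwise. Subadditivity gives $B\le f(T)+1$, so
$$\mathbb Ef(\tilde S)\ge\mathbb EB-O(1/J).$$

Given the past, the number of hires in a segment is stochastically dominated by the number of tails before the third head of a fair coin. This variable has mean $3$ and variance $6$. Given the first phase, $|\tilde S\setminus T|$ is dominated by $\mathrm{Bin}(M,\pi)$. Thus $|\tilde S|$ is dominated by a variable $Y$ with
$$\mathbb EY\le3J+k/4\le k/2,\qquad\operatorname{Var}Y\le6J+k/4\le k.$$

If $|A|>k$, subadditivity gives $f(A)\le2|A|/k$. If $Y>k$, then $2Y/k\le8(Y-\mathbb EY)^2/k^2$. So the event $|\tilde S|>k$ contributes at most $8/k$ to $\mathbb Ef(\tilde S)$.

Every hire increases $f$. The algorithm with the stopping rule therefore obtains at least $f(\tilde S)$ whenever $|\tilde S|\le k$. Its expected value is at least $\mathbb EB-O(1/J)-8/k$, and (8) completes the proof for $k\ge p^{-5}$. ∎

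## 5 The upper bound

In the hard instance, almost every candidate is worth hiring. A few candidates destroy the value of others, and cannot be recognized until those others arrive. The layered structure follows [1].

Under a cap, an algorithm could try to avoid the damage by hiring from different levels at different times. We prevent this by joining levels at all scales of a binary tree. The martingale argument for doing so is a known device from online prediction [6, 9].

**Theorem 6.** *Let $p\in(0,1]$, $\mu\in[0,1]$ and $\varepsilon>0$. There is $n_0$ such that, whenever $n\ge k\ge n_0$, no $p$-capped algorithm has ratio above*
$$p-\frac{(1-\mu)p^2}{2}+\varepsilon$$
*on $\mu$-monotone submodular objectives. For $\mu=0$, the hard objectives are weighted directed cut functions.*

The case $p=1$ is the bound $(1+\mu)/2$ of [1].

*Proof.* Fix a large integer $m$. Number the leaves of a complete binary tree of depth $D=m^3$ from left to right, and call them *levels*.

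Choose an internal node $u$ by first choosing a uniform depth in $\{0,\dots,D-1\}$ and then a uniform node at that depth. Independently choose a uniform leaf $i$ below its left child and a uniform leaf $j$ below its right child. Let $q_{ij}$ be the probability of obtaining the pair $i<j$.

*The instance.* Level $i$ contains $n_i$ candidates, where all $n_i$ are large and
$$n_i\ge m^3\sum_{j>i}n_j.$$
Let $n_0=\sum_in_i$. Any further candidates have no effect on $f$.

For every $i<j$ and every candidate $v$ in level $j$, draw $m^2$ arcs from $v$ to independent uniform candidates in level $i$. Each of these arcs has weight $q_{ij}/(m^2n_j)$, so the total weight is $1$. Define
$$f(A)=\sum_{\text{arcs }(v,v')}\operatorname{weight}(v,v')\,\mathbf 1[v\in A]\,\big(1-(1-\mu)\mathbf 1[v'\in A]\big).$$
This function is non-negative and submodular. Its value lies between $\mu$ times and $1$ times the weight of the arcs with tails in $A$, so it is $\mu$-monotone.

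At most a $1/m$ fraction of each level are heads of arcs. Hiring all other members of the levels gives value at least $1-1/m$.

*The gain of an algorithm.* Fix a $p$-capped algorithm. Expectations now include the random arcs. Let $x_i(t)$ be the fraction of level $i$ hired by time $t$.

Suppose that $v$ in level $j$ arrives at time $t$. Let $\hat x_{v,i}$ be the fraction of its arcs into level $i$ whose heads have already been hired. Then
$$f(v\mid S)\le\frac1{n_j}\sum_{i<j}q_{ij}\big(1-(1-\mu)\hat x_{v,i}\big).$$

Values of sets that exclude $v$ do not depend on the arcs leaving $v$. So, given the run before $v$ arrives, $\hat x_{v,i}$ is an average of $m^2$ independent Bernoulli variables with mean $x_i(t^-)$. In particular, $\mathbb E|\hat x_{v,i}-x_i(t^-)|\le1/m$. Summing over the hires gives
$$\mathbb Ef(S)\le\mathbb E\sum_{i<j}q_{ij}\int_0^1\big(1-(1-\mu)x_i(t^-)\big)\,dx_j(t)+\frac1m.$$

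Draw $u$ independently of the run. Let $L(t)$ and $R(t)$ be the averages of $x_i(t)$ over the leaves below its left and right child. By the definition of $q_{ij}$,
$$\mathbb Ef(S)\le\mathbb E\left[R(1)-(1-\mu)\int_0^1L(t^-)\,dR(t)\right]+\frac1m.\tag{9}$$

*Comparing the two children.* Fix the run and a time $t$. Along a random path from the root to a leaf, the subtree averages of $x_i(t)$ form a martingale with values in $[0,1]$. Its increments are $\pm(R(t)-L(t))/2$, and their expected squares sum to at most $1/4$. Hence
$$\mathbb E_u\big(R(t)-L(t)\big)^2\le1/D.$$
Consequently $\rho=\max_{0\le h<m}|R(h/m)-L(h/m)|$ satisfies $\mathbb E\rho\le\sqrt{m/D}=1/m$.

Let $\beta$ be the largest fraction of any level that arrives in one interval $(h/m,(h+1)/m]$. By the law of large numbers, $\mathbb E\beta\le2/m$ once all $n_i$ are large enough. The increments $\delta_h=R((h+1)/m)-R(h/m)$ are at most $\beta$ and sum to $R(1)\le1$. Since $L$ is non-decreasing,
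$$\int_0^1L(t^-)\,dR(t)\ \ge\ \sum_h\big(R(h/m)-\rho\big)\delta_h\ \ge\ \frac{R(1)^2}2-\frac\beta2-\rho.$$

Substituting this into (9) gives
$$\mathbb Ef(S)\le\mathbb E\left[R(1)-\frac{1-\mu}2R(1)^2\right]+\frac3m.$$
The cap implies $\mathbb ER(1)\le p$. The function $x-(1-\mu)x^2/2$ is concave and non-decreasing on $[0,1]$, so Jensen's inequality gives
$$\mathbb Ef(S)\le p-\frac{(1-\mu)p^2}2+\frac3m.$$
Some fixed choice of the arcs satisfies this bound, and every choice has optimum at least $1-1/m$. Taking $m$ large proves the theorem. ∎
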